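# The Price of Stopping: A Tight Superpolynomial Bound for Strong Stubborn Sets on Resource Allocation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valmari has proposed that each customer in a verification model should be able to stop for good instead of requesting service. This reveals non-progress errors, and it lets strong stubborn sets check safety and some progress properties without a cycle condition. We determine what the proposal costs. Place $n$ customers on the vertices of a connected graph. Take any algorithm that keeps neighbours from being in their critical sections together, always leaves it possible to terminate with all customers stopped, and cannot detect that a customer has stopped. Then every reduced state space obtained with strong stubborn sets has at least $n^{\log n-2\log\log n-O(1)}$ states. Dining philosophers who take both forks at once attain this bound up to the $O(1)$ term, although without stopping they reduce to $3n+1$ states. For every connected graph, we determine the optimum up to a polynomial. For these philosophers, the lower bound also covers weak stubborn sets and other ways of stopping, provided that termination never requires a further request.

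## I. Introduction

Stubborn set methods fight state explosion by firing only some of the enabled transitions in each state. In its basic form, the method may postpone a transition forever. The usual remedies are conditions on the cycles or terminal strong components of the reduced state space.

Valmari [12] suggested another remedy. Whenever a customer could request service, it may instead stop for good. He showed that non-progress errors may be missed if customers are forced to keep requesting. Stopping also tends to make the model **AG EF** terminating, meaning that a terminal state always remains reachable. On such models the basic strong conditions D0, D1 and D2 preserve safety and some progress properties, and **AG EF** termination itself can be checked from the reduced state space.

In the experiments of [12], stopping looked cheap. With four customers, it added about 23% to the number of reduced states. The reduction itself was modest, at most a factor of about three. On a token ring with stopping customers, the reduced state space more than tripled with each new customer [13]. One may hope that better stubborn sets, or a more favourable algorithm, would bring such state spaces down to polynomial size.

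We prove that this is impossible. We consider resource allocation on a connected conflict graph $G$ with $n$ vertices. Mutual exclusion is the case of the complete graph, and dining philosophers are the case of the ring. For every such graph, every algorithm that is correct and cannot detect stopping in the sense of Section III, and every choice of sets that obeys D0, D1 and D2, the number of reduced states is at least

$$n^{\log n-2\log\log n-O(1)}.$$

All logarithms are to base 2. The number is also at least the number $c(G)$ of vertex sets that are connected or empty. The first bound is attained on rings, including its second-order term. On every connected graph, the larger of the two bounds is attained up to a polynomial.

That stubborn sets can reduce dining philosophers to a quadratic number of states is a classical result [11]. Gates, Katis, Sabadini and Walters [4] observed that their related search becomes exponential when the philosophers are slightly changed. That observation concerns one search procedure on particular systems.

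The closest general limitations that we know of concern the difficulty of *finding* a good reduction. Valmari and Hansen [14] showed that it is PSPACE-hard to decide whether a single transition suffices in a given state. Herbreteau, Larroze-Jardiné and Walukiewicz [5] showed that, unless P = NP, no efficient stateful method comes polynomially close to the optimum. Our bounds concern the optimum itself. They need no complexity assumption, and they apply to all algorithms for the allocation problem at once.

The counting builds on ideas from elsewhere. Our upper bounds process the smaller part first, as Hoare did to limit the stack of quicksort [6], and as Beame, Li, Roy and Suciu did to simulate decision-DNNFs by read-once branching programs of quasi-polynomial size [2]. Razgon proved that simulation essentially optimal [9]. Like his proof, our lower bound makes every run pass through a state that only a small fraction of the runs can share.

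Section II illustrates the phenomenon. Sections III and IV give the assumptions on models and on reductions. Section V turns the question into one about families of vertex sets, whose size is bounded in Sections VI and VII. Section VIII collects the results in Theorem 13 and discusses the assumptions.

## II. A Motivating Example

Let $G=(V,E)$ be a connected graph with $V=\{1,\ldots,n\}$. Its vertices are called *customers*. A state of the *table model* gives each customer one of four *phases*: idle, trying, critical or stopped. Initially all customers are idle. Customer $i$ has four transitions.

| Transition | Phase before | Phase after |
|---|---|---|
| $\mathsf{go}_i$ | idle | trying |
| $\mathsf{enter}_i$ | trying | critical |
| $\mathsf{leave}_i$ | critical | idle |
| $\mathsf{stop}_i$ | idle | stopped |

The only further enabling condition is that $\mathsf{enter}_i$ requires that no neighbour of $i$ is critical. On a ring, these are dining philosophers who pick up both forks in one step.

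Suppose first that the $\mathsf{stop}$ transitions are left out. If some customer is critical, fire only its $\mathsf{leave}$. Otherwise, if some customer is idle, fire only the $\mathsf{go}$ of the first such customer. Otherwise fire every $\mathsf{enter}$. Lemma 7 will confirm that these sets are stubborn.

The reduced state space consists of a chain of $n+1$ states that ends with everybody trying, and $n$ cycles of length three through that last state. It has at most $3n+1$ states. It even obeys the cycle condition of [3], because every cycle contains a state where all enabled transitions are fired.

Now restore the $\mathsf{stop}$ transitions on the ring. The first customer to stop cuts the ring into a path, and later ones cut the path into pieces. The reduction may work on one piece and put the others aside. We will see that it cannot control who stops next within the piece that it works on.

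The pieces that have been put aside remain recorded in the state. If the smaller piece is always handled first, there may be about $\log n$ of them, and each contributes two end points. The rest of the paper shows that no other algorithm, graph or choice of stubborn sets does essentially better.

## III. Models Whose Customers May Stop

A *model* has a set of states, an initial state $\hat s$, and a set $T$ of deterministic transitions. We write $s\xrightarrow{\sigma}s'$ if the transition sequence $\sigma$ leads from $s$ to $s'$, and $s\xrightarrow{\sigma}$ if some such $s'$ exists. A state is *terminal* if nothing is enabled in it.

A *stopping model* for $G$ is a model whose reachable states obey the following conditions.

- **C1:** Each state gives each customer a phase, and all are idle in $\hat s$. The transitions $\mathsf{go}_i$, $\mathsf{enter}_i$, $\mathsf{leave}_i$ and $\mathsf{stop}_i$ can occur only in the phase given in the table above, and they change it as given there. Phases change in no other way.
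- **C2:** Two neighbours are never both critical.
- **C3:** $\mathsf{go}_i$ is enabled if and only if $\mathsf{stop}_i$ is enabled.
- **C4:** If $s\xrightarrow{\mathsf{stop}_i\,\sigma}$, then $s\xrightarrow{\sigma}$.
- **C5:** From every reachable state, a terminal state in which all customers have stopped is reachable.

The model may have any further variables, transitions and enabling conditions. It may use shared memory, messages or a central server, and it need not be finite. Several transitions may share one of the four names, in which case the name is enabled when one of them is. A customer that runs an exit protocol counts as idle, with $\mathsf{go}_i$ and $\mathsf{stop}_i$ not yet enabled.

C3 is the modelling advice of [12]. C4 holds whenever the algorithm cannot tell a stopped customer from one that has not yet decided, as is the case in [12]. C2 and C5 say that the algorithm passes the checks: there is no safety error, the model is **AG EF** terminating, and no customer is stuck in a terminal state. The table model obeys all five conditions.

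We will also vary the way of stopping. A *variant of the table model* is a model whose reachable states obey C1 and the following conditions.

- **V1:** $\mathsf{enter}_i$ and $\mathsf{leave}_i$ are enabled exactly as in the table model.
- **V2:** $\hat s\xrightarrow{\mathsf{go}_1\cdots\mathsf{go}_n}$.
- **V3:** From every reachable state, a terminal state is reachable without $\mathsf{go}$ transitions.

V1 implies C2. In a variant, the customers may for instance be made to stop in a fixed order, or one global transition may forbid all further requests.

## IV. Background on Stubborn Sets

A *reduction* assigns a set $\mathcal T(s)\subseteq T$ to each state $s$. The *reduced state space* is what can be reached from $\hat s$ by firing only the enabled members of these sets. As in [12], its states, edges and paths are called *r-states*, *r-edges* and *r-paths*.

The sets are *strong stubborn sets* if the following hold for every $t\in\mathcal T(s)$ and every finite sequence $\sigma$ of transitions outside $\mathcal T(s)$.

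- **D0:** Unless $s$ is terminal, some member of $\mathcal T(s)$ is enabled at $s$.
- **D1:** If $s\xrightarrow{\sigma t}s'$, then $s\xrightarrow{t\sigma}s'$.
- **D2:** If $s\xrightarrow{t}$ and $s\xrightarrow{\sigma}$, then $s\xrightarrow{\sigma t}$.

*Weak stubborn sets* obey D1, but D2 is required of only one enabled member in each non-terminal state [8]. We never assume that the sets come from a syntactic analysis, or that they can be computed efficiently. Further conditions on visibility or cycles only restrict the choice of sets, so lower bounds remain valid under them.

The next condition is the inductive step in the standard proof that terminal states are preserved [12, Theorem 1], [8, Theorem 3.3]. It is also the idea behind source sets [1].

- **F:** If $s$ is an r-state, $s\xrightarrow{t_1\cdots t_m}s_{\mathsf t}$, $m\ge1$, and $s_{\mathsf t}$ is terminal, then for some $i$ there is an r-edge $s\xrightarrow{t_i}s'$ with $s'\xrightarrow{t_1\cdots t_{i-1}t_{i+1}\cdots t_m}s_{\mathsf t}$.

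**Lemma 1 (old).** *Strong and weak stubborn sets obey F.*

*Proof.* Some enabled member of $\mathcal T(s)$ stays enabled as long as only outside transitions occur. Because $s_{\mathsf t}$ is terminal, some $t_i$ is in $\mathcal T(s)$. Apply D1 to the first one. ∎

## V. Reduced State Spaces and Closed Families

A *component* of $A\subseteq V$ is the vertex set of a connected component of the subgraph induced by $A$. A family $\mathcal F$ of subsets of $V$ is *closed* if $V\in\mathcal F$ and every non-empty $A\in\mathcal F$ has a component $K(A)$ such that

$$A\setminus\{v\}\in\mathcal F\quad\text{for every } v\in K(A). \tag{1}$$

Whenever we use a closed family, we fix one such component for each of its non-empty members. Let $\Phi(G)$ be the least size of a closed family.

**Lemma 2.** *We have $\Phi(G)\ge c(G)$. If $G'$ is a minor of $G$, then $\Phi(G)\ge\Phi(G')$.*

*Proof.* Let $\mathcal F$ be closed for $G$. Given a non-empty connected set $C$, choose an inclusion-minimal $A\in\mathcal F$ that contains $C$. Minimality and (1) give $K(A)\subseteq C$. Because $C$ is connected, $K(A)=C$. So different sets $C$ yield different non-empty members of $\mathcal F$. Repeated use of (1) also gives $\emptyset\in\mathcal F$. This proves the first claim.

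Represent the vertices $u$ of $G'$ by disjoint non-empty connected sets $V_u\subseteq V$, such that adjacent vertices have adjacent sets. Map each $A\in\mathcal F$ to $\{u\mid V_u\subseteq A\}$. We show that the images form a closed family for $G'$. The image of $V$ is the vertex set of $G'$.

Let $B$ be a non-empty image, and let $A$ be inclusion-minimal with image $B$. By minimality and (1), each vertex of $K(A)$ lies in some $V_u$ with $u\in B$. Take one such $u$, and let $C$ be its component in $B$. The union of the $V_{u'}$ with $u'\in C$ is connected, lies in $A$ and meets $K(A)$. So it lies in $K(A)$. For any $u'\in C$, removing a vertex of $V_{u'}$ from $A$ therefore gives a member of $\mathcal F$ with image $B\setminus\{u'\}$. ∎

We next show that a reduction cannot change the order in which neighbours are served.

**Lemma 3.** *Assume C1, C2 and F. An application of F never moves an $\mathsf{enter}_i$ in front of an $\mathsf{enter}_j$, if $j=i$ or $j$ is a neighbour of $i$. Consequently, every path from an r-state to a terminal state has a permutation that is an r-path from the same state, and in which the $\mathsf{enter}$ transitions of any two neighbours occur in the original order.*

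*Proof.* Assume that $s\xrightarrow{\sigma\,\mathsf{enter}_i}$ and $s\xrightarrow{\mathsf{enter}_i\,\sigma}$. By the second path, $i$ is trying at $s$. If $\sigma$ changed the phase of $i$, its first transition to do so would be an $\mathsf{enter}_i$ by the first path and a $\mathsf{leave}_i$ by the second. So it does not.

Thus $i$ is critical throughout $\sigma$ on the second path. By C2, no neighbour enters during $\sigma$. The last claim follows by applying F until the path has been used up. ∎

A customer is *live* if it has not stopped.

**Lemma 4.** *In a stopping model, let $i$ be live at a reachable state $s$. Then some path from $s$ ends with $\mathsf{enter}_i$ and contains no $\mathsf{stop}$ transition.*

*Proof.* By C5, some path leads from $s$ to a state where $\mathsf{stop}_i$ is enabled. By C3, it can be extended with $\mathsf{go}_i$. By C5 and C1, it can be extended further so that it ends with $\mathsf{enter}_i$. By C4, its $\mathsf{stop}$ transitions can be deleted one at a time. ∎

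**Theorem 5.** *Let a stopping model for $G$ be reduced with strong stubborn sets. Then the sets of live customers of the r-states form a closed family. In particular, there are at least $\Phi(G)$ r-states.*

*Proof.* Everybody is live at $\hat s$. Let $s$ be an r-state whose set $A$ of live customers is not empty.

Lemma 4 gives a path from $s$ that has no $\mathsf{stop}$ transitions and consists of $n+1$ rounds, in each of which every member of $A$ enters. Extend it by C5 to a terminal state where everybody has stopped. Call the result $\pi$, and let $\pi'$ be the r-path given by Lemma 3. Let $\mathsf{stop}_u$ be the first $\mathsf{stop}$ transition on $\pi'$. We prove (1) for the component of $A$ that contains $u$.

Let $v$ be in this component. There is a chain of neighbours $v=v_0,v_1,\ldots,v_d=u$ in $A$ with $d\le n-1$. For $0\le p\le d$, choose an occurrence $e_p$ of $\mathsf{enter}_{v_p}$ in round $p+2$ of $\pi$. By Lemma 3, $e_0,\ldots,e_d$ occur in this order also on $\pi'$, and $e_0$ is preceded there by another $\mathsf{enter}_v$. By C1, $e_d$ precedes $\mathsf{stop}_u$.

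So $v$ enters twice on $\pi'$ before anybody stops. Between these two occurrences, $\mathsf{go}_v$ is fired at some r-state $s'$, and the live set of $s'$ is $A$.

By C3, $\mathsf{stop}_v$ is enabled at $s'$. If it were outside $\mathcal T(s')$, then D2 would keep $\mathsf{go}_v$ enabled after it, contradicting C1. So it is fired, and it leads to an r-state with live set $A\setminus\{v\}$. ∎

In the table model, the same family arises from the trying customers. That argument needs neither D2 nor any particular way of stopping.

**Theorem 6.** *Let a variant of the table model for $G$ be reduced so that F holds. Then the sets of trying customers of the r-states form a closed family. In particular, there are at least $\Phi(G)$ r-states.*

*Proof.* Let $A$ be the trying set of a reachable state, and choose a *root* in each component of $A$. By V1 and V3, the following *service path* exists. First all critical customers leave. Then the members of $A$ enter and leave one at a time, in an order where every non-root comes after one of its neighbours. Finally the model terminates without $\mathsf{go}$ transitions, and therefore without further $\mathsf{enter}$ transitions.

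Suppose that $A\ne\emptyset$ is the trying set of an r-state and that no component of $A$ satisfies (1). In each component, choose as the root a vertex $v$ for which $A\setminus\{v\}$ is not the trying set of any r-state. Apply Lemma 3 to the service path. The resulting r-path has no $\mathsf{go}$, and the first customer to enter on it is a root $v$. Immediately afterwards the trying set is $A\setminus\{v\}$, a contradiction.

It remains to find an r-state where everybody is trying. Call an r-state *ready* if nobody is critical or stopped, and some path from it consists of one $\mathsf{go}$ for each idle customer. By V2, $\hat s$ is ready.

Let $s$ be ready, and let $u$ be idle at $s$. Continue the path of $\mathsf{go}$ transitions with a service path whose only root is $u$. This is possible because $G$ is connected. Apply F repeatedly until it first picks a transition $t$ that changes a phase. Up to that point the phases are those of $s$, and the remaining path begins with the same $\mathsf{go}$ transitions. We can exclude the following cases.

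- $t$ is not a $\mathsf{leave}$, because nobody is critical.
- $t$ is not $\mathsf{enter}_u$, because $u$ is idle.
- $t$ is no other $\mathsf{enter}$, by Lemma 3.
- $t$ is not a $\mathsf{stop}_v$, because $v$ would be idle and its $\mathsf{go}_v$ must still occur on the remaining path.

So $t$ is a $\mathsf{go}$. It leads to a ready r-state with fewer idle customers. Repetition completes the proof. ∎

We now show that closed families also yield reductions.

**Lemma 7.** *The following sets obey D0, D1 and D2 in the table model.*

1. *$\{\mathsf{leave}_v\}$, if $v$ is critical.*
2. *$\{\mathsf{go}_v,\mathsf{stop}_v\}$, if $v$ is idle.*
3. *$\{\mathsf{enter}_v\mid v\in C\}$, if $C\neq\emptyset$, all members of $C$ are trying, and all their neighbours outside $C$ have stopped.*

*The same holds if the $\mathsf{stop}$ transitions are deleted from both the model and the sets.*

*Proof.* All members of the set are enabled, which gives D0. A sequence $\sigma$ of outside transitions cannot change the phase of $v$ in the first two cases. In the third, it cannot change the phase of a member of $C$ or of its neighbours. This gives D2.

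If a member of the set is fired before $\sigma$, then either it makes nobody critical, or it makes critical a customer whose neighbours do not move in $\sigma$. So $\sigma$ can still be fired. Both orders yield the same phases, which gives D1. ∎

**Theorem 8.** *The table model for $G$ has strong stubborn sets that yield at most $(2n+2)\,c(G)^2\,\Phi(G)$ r-states.*

*Proof.* For each non-empty connected $Y\subseteq V$, fix a smallest closed family $\mathcal F_Y$ for the subgraph induced by $Y$. By Lemma 2, $|\mathcal F_Y|\le\Phi(G)$.

Call a state *tidy* if there are sets $Y\subseteq X\subseteq V$, each connected or empty, such that the customers outside $X$ are idle, those in $X\setminus Y$ have stopped, and one of the following holds.

- (a) All members of $Y$ are trying.
- (b) $Y$ is non-empty and has no neighbours outside $X$. Its live members form a set $A\in\mathcal F_Y$. They are all trying, except that one member of $K(A)$ may be critical or idle.

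Each pair $(X,Y)$ accounts for at most $1+(2n+1)\Phi(G)$ tidy states. The initial state is tidy with $X=Y=\emptyset$. So it suffices to give each non-terminal tidy state a set from Lemma 7 whose members all lead to tidy states. In the other states we use $T$.

Assume that (b) holds with $A\neq\emptyset$. If some member of $A$ is critical or idle, use set 1 or 2 for it. Otherwise use set 3 with $C=K(A)$. By (1), all successors satisfy (b).

Assume next that (a) holds with $Y\ne\emptyset$ and (b) does not. Then $Y$ has a neighbour $v\notin X$. Use set 2 for $v$. Add $v$ to $X$, and after $\mathsf{go}_v$ add it also to $Y$. Both successors satisfy (a).

In the remaining case, all members of $X$ have stopped. If $X=V$, then the state is terminal. Otherwise use set 2 for some $v\notin X$ such that $X\cup\{v\}$ is connected. After $v$ is added to $X$, the successors satisfy (a) with $Y=\{v\}$ or $Y=\emptyset$. ∎

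## VI. Lower Bounds on Closed Families

A *spider* consists of a centre and disjoint paths called *legs*, each joined to the centre at one end. Let $\lambda_h=(3h+1)2^h$. Then $\lambda_0=1$ and $\lambda_h=2\lambda_{h-1}+3\cdot2^h$.

The next proof cuts the legs at random places. Each piece is trimmed at both ends before it is halved, so that the pieces that are put aside have random end points of their own.

**Lemma 9.** *Let $H\ge1$ and $k\ge1$. If $G$ is a spider with $k$ legs of $\lambda_H$ vertices each, then $\Phi(G)\ge2^{H(H+k-2)}$.*

*Proof.* Draw each leg with its free end on the left and the centre $z$ on the right. A *block* of height 0 is a single vertex, called an *anchor*. A block of height $h\ge1$ consists, from left to right, of

$$\text{zone},\quad\text{block of height }h-1,\quad\text{zone},\quad\text{block of height }h-1,\quad\text{zone}.$$

Each of these three *zones* has $2^h$ vertices, and we give these vertices *weight* $h$. The two smaller blocks are the *children* of the block. Regard each leg as a block of height $H$.

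A *marking* selects one vertex, its *mark*, from every zone. The marks in the three zones of block $\beta$ are $\ell_\beta$, $m_\beta$ and $r_\beta$, from left to right.

*The walk.* Let $\mathcal F$ be closed. For each marking we walk through $\mathcal F$, starting at $A=V$ and removing one vertex of $K(A)$ in each step. A block $\beta$ is *split* if $m_\beta$ has been removed. It is *current* if it is not split and is either a leg or a child of a split block. The rules are as follows.

1. If $K(A)$ contains no anchor, remove its leftmost vertex.
2. If $K(A)$ contains $z$, remove $\ell_\beta$ for the first leg $\beta$ for which it is still present. If there is no such leg, remove $z$.
3. Otherwise $K(A)$ is the component of a current block $\beta$, as described below. Remove the first of $\ell_\beta,r_\beta,m_\beta$ that is still present.

The walk ends as soon as some block of height 1 is split.

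While $z$ is present, its component contains all anchors and all marks other than those removed by rule 2. So rule 2 is legal. After $z$ has been removed, the following invariant holds. The components that contain anchors correspond one-to-one to the current blocks. The component of $\beta$ consists of the vertices strictly between two removed vertices, which we call its *ends*.

For a leg $\beta$, the ends are at first $(\ell_\beta,z)$. For the left or right child of $\alpha$, they are at first $(\ell_\alpha,m_\alpha)$ or $(m_\alpha,r_\alpha)$, respectively. Rule 3 makes $\ell_\beta$ the left end if it is not yet, then makes $r_\beta$ the right end, and then replaces $\beta$ by its children. The parts that are trimmed off contain no anchors, and rule 1 does not affect components that contain anchors. So the invariant is maintained.

Until the walk ends, all current blocks have positive height, so rule 3 is legal. Anchors are never removed and $A$ shrinks in every step. Hence the walk does end.

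*What the final set reveals.* Let $A$ be the final set. Call a vertex *exposed* if it lies in a zone, is not in $A$, and is adjacent to a component of $A$ that contains an anchor. This notion depends only on $A$. By the invariant, every exposed vertex is a mark of every marking whose walk ends at $A$.

A zone with vertices of weight $h$ has $2^h$ vertices. Therefore, if the exposed vertices have total weight $W$, then at most a fraction $2^{-W}$ of all markings end at $A$. It remains to prove that always $W\ge H(H+k-2)$.

*The weight.* For a split block $\beta$ of height $h$, let $w(\beta)$ be the total weight of the exposed vertices inside $\beta$. We prove by induction on $h$ that

- (i) $w(\beta)\ge2h$, and
- (ii) $w(\beta)\ge h(h-1)$, if $\beta$ is or contains the split block of height 1.

If $h=1$, then all three marks of $\beta$ are exposed, so $w(\beta)=3$.

Let $h\ge2$. To a split child of $\beta$, assign the exposed vertices inside that child. To a current child, assign its two ends, which are marks of the child or of $\beta$. In either case the child receives weight at least $2(h-1)$, in the first case by (i).

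Only $m_\beta$ can be assigned to both children, and only if both are current. If that happens, then $w(\beta)\ge h+2(h-1)\ge2h$. Otherwise $w(\beta)\ge4(h-1)\ge2h$. This proves (i).

In the situation of (ii), one child is split and satisfies (ii). Nothing is then assigned twice, so

$$w(\beta)\ge(h-1)(h-2)+2(h-1)=h(h-1).$$

By (ii), one leg contributes at least $H(H-1)$ to $W$. Every other leg contributes at least $H$, by (i) if it is split and through its left end if it is current. Thus $W\ge H(H-1)+(k-1)H$. ∎

Every large connected graph has either one long leg or many shorter ones, and Lemma 9 is strong enough in both situations.

**Theorem 10.** *Let $H\ge2$. If $G$ is connected and has $n\ge17\lambda_H$ vertices, then $\Phi(G)\ge2^{H(H-1)}$. Consequently, every connected graph with $n\ge 2$ vertices has*

$$\Phi(G)\ge n^{\log n-2\log\log n-O(1)}.$$

*Proof.* Suppose that $\Phi(G)<2^{H(H-1)}$. Take a rooted spanning tree of $G$. The *rank* of a vertex is the number of vertices on a longest downward path that starts at it. Let $N_p$ be the number of non-root vertices of rank $p$. Then $\sum_pN_p=n-1$. Also $N_1\ge N_2\ge\cdots$, because each vertex of rank $p+1$ has a child of rank $p$.

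The non-root vertices of rank $p$ have disjoint subtrees. Keep a longest downward path in each of these subtrees, and contract everything outside the subtrees to one vertex. This shows that the spider with $N_p$ legs of $p$ vertices is a minor of $G$.

For $p=1$, this spider has at least $2^{N_1}$ connected sets. So Lemma 2 gives $N_1<H(H-1)$.

Let $1\le h\le H$, $j=H-h$ and $k=N_{\lambda_h}$. If $k\ge1$, then Lemmas 2 and 9 give $h(h+k-2)<H(H-1)$. This rearranges to

$$k<2j+1+\frac{j^2-j}{h}\le j^2+j+1.$$

So $N_{\lambda_h}\le j^2+j$ in every case. In particular, $N_{\lambda_H}=0$.

We have $\lambda_1=8$, and $\lambda_{h+1}\le2^{1-j}\lambda_H$ when $j\ge1$. Grouping the ranks into the intervals from $\lambda_h$ to $\lambda_{h+1}-1$ gives

$$n\le1+7N_1+\sum_{j=1}^{H-1}(j^2+j)\,2^{1-j}\lambda_H<7H(H-1)+16\lambda_H\le17\lambda_H.$$

The last step uses $2^H\ge4(H-1)$. This contradiction proves the first claim.

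For large $n$, the greatest $H$ with $17\lambda_H\le n$ is at least $\log n-\log\log n-O(1)$. Then $H(H-1)\ge\log n\,(\log n-2\log\log n-O(1))$. Small values of $n$ are absorbed by the constant. ∎

## VII. Upper Bounds on Closed Families

In this section $n\ge2$ and $L=\log n$.

**Theorem 11.** *If $G$ is a path or a ring, then $\Phi(G)\le n^{\log n-2\log\log n+O(1)}$.*

*Proof.* Removing any vertex from a ring leaves a path. So a closed family for the ring is obtained from $V$ and $n$ closed families for paths. Hence we may assume that $G$ is a path.

For a list $I_1,\ldots,I_k$ of disjoint intervals, let $d_i$ be the number of vertices in the smallest interval that contains $I_i\cup\cdots\cup I_k$, and let $d_{k+1}=0$. Let $\mathcal F$ consist of $\emptyset$ and all sets whose components can be listed so that, for each $i<k$,

- $I_{i+1},\ldots,I_k$ are all on the same side of $I_i$, and
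- $|I_i|\ge d_{i+1}$.

Clearly $V\in\mathcal F$. When a vertex is removed from $I_k$, replace $I_k$ in the list by its at most two pieces, the larger one first. Both requirements remain true. So $\mathcal F$ is closed.

Let $e_i=|I_i|-d_{i+1}$ and $g_i=d_i-|I_i|-d_{i+1}$. These integers are non-negative, and $d_i=2d_{i+1}+e_i+g_i$. Therefore

$$\sum_{i=1}^k2^{i-1}(e_i+g_i)=d_1\le n. \tag{2}$$

Because $e_k\ge1$, we have $2^{k-1}\le n$. A non-empty member of $\mathcal F$ is determined by $k$, its leftmost vertex, the $k-1$ choices of side, and a solution of (2). The first three items have $n^{O(1)}$ possibilities.

Attach a unit cube in the positive direction to each solution of (2). The cubes have disjoint interiors. They lie in the simplex given by $x_i,y_i\ge0$ and $\sum_i2^{i-1}(x_i+y_i)\le5n$. So the number of solutions is at most its volume,

$$\frac{(5n)^{2k}}{(2k)!\;2^{k(k-1)}}.$$

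The logarithm of this is at most $2kL-k^2-2k\log k+O(L)$. Because $k\log(L/k)\le L$, it is at most

$$2k(L-\log L)-k^2+O(L)\le(L-\log L)^2+O(L)=L^2-2L\log L+O(L).\qquad∎$$

On other graphs, we compare pieces by both their size and their number of connected subsets.

**Theorem 12.** *Every connected graph has $\Phi(G)\le c(G)^2\,n^{4\log n}$.*

*Proof.* For a non-empty connected $U\subseteq V$, let $c(U)$ be the number of its subsets that are connected or empty, and let $\psi(U)=c(U)^2|U|^{4L}$.

Let $C\subseteq U$ be connected, let $v\in C$, and let $D$ and $D'$ be different components of $C\setminus\{v\}$. We first show that $c(D)c(D')\le n^2c(U)$.

For each $x\in D\cup\{v\}$, fix a shortest path $P_x$ from $v$ to $x$ within $D\cup\{v\}$. Given a connected or empty $X\subseteq D$, let $x$ be a vertex of $X$ whose path is shortest, or $x=v$ if $X$ is empty. Then $P_x$ meets $X$ at most in $x$. Treat $X'\subseteq D'$ likewise, obtaining $x'$ and $P'_{x'}$. The set $X\cup P_x\cup X'\cup P'_{x'}$ is a connected subset of $U$. Together with $x$ and $x'$, it determines $X$ and $X'$. This proves the inequality.

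Also $|D||D'|\le|U|^2/4$. Hence

$$\min\{\psi(D),\psi(D')\}\le\sqrt{\psi(D)\psi(D')}\le\frac{\psi(U)}{n^2c(U)}. \tag{3}$$

Define a family $\mathcal F(U)$ by induction on $|U|$. It contains all connected or empty subsets of $U$. In addition, for each connected $C\subseteq U$ and $v\in C$, list the components of $C\setminus\{v\}$ as $D_1,\ldots,D_p$ in order of increasing $\psi$, and include all sets

$$B\cup D_{j+1}\cup\cdots\cup D_p,\qquad 1\le j<p,\quad B\in\mathcal F(D_j). \tag{4}$$

This family is closed for the subgraph induced by $U$. If the member is a connected set $C$, then each $C\setminus\{v\}$ is empty, connected, or of the form (4) with $j=1$ and $B=D_1$. For a member of the form (4) with $B\neq\emptyset$, use the component that $\mathcal F(D_j)$ provides for $B$. If $B=\emptyset$, then the member is either the connected set $D_p$, or of the form (4) with $j+1$ in place of $j$ and $B=D_{j+1}$.

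We show by induction that $|\mathcal F(U)|\le\psi(U)$. This is clear if $|U|=1$. Otherwise, there are at most $c(U)\,n(n-1)$ triples $(C,v,j)$, and (3) bounds $\psi(D_j)$ for each of them. So

$$|\mathcal F(U)|\le c(U)+(1-1/n)\,\psi(U)\le\psi(U),$$

where the last step uses $|U|^{4L}\ge n$. Finally, let $U=V$. ∎

## VIII. Results and Discussion

**Theorem 13.** *Let $G$ be a connected graph with $n\ge2$ vertices. The following hold with absolute constants in the $O(1)$ terms.*

1. *Every reduction of every stopping model for $G$ with strong stubborn sets has at least*
$$\max\bigl\{c(G),\;n^{\log n-2\log\log n-O(1)}\bigr\}$$
*r-states.*
2. *The same bound holds for every variant of the table model under every reduction that obeys F, and in particular under weak stubborn sets.*
3. *The table model has strong stubborn sets that yield at most $(2n+2)\,c(G)^4\,n^{4\log n}$ r-states. This is at most a fixed polynomial of the lower bound.*
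4. *If $G$ is a path or a ring, then the table model has strong stubborn sets that yield $n^{\log n-2\log\log n+O(1)}$ r-states.*

*Proof.* The first two claims follow from Theorems 5, 6 and 10 and Lemma 2. The third follows from Theorems 8 and 12. The fourth follows from Theorems 8 and 11, because paths and rings have $c(G)=O(n^2)$. ∎

Thus, in the table model on any connected graph, replacing the cycle condition by stopping turns at most $3n+1$ reduced states into superpolynomially many. For mutual exclusion, $c(G)=2^n$, so every stopping model needs exponentially many.

The cost does not come from **AG EF** termination alone. Take the table model without $\mathsf{stop}$ transitions, and add one transition that is enabled only when everybody is trying and leads to a terminal state. This model is **AG EF** terminating. The reduction of Section II, with the new transition added where it is enabled, has at most $3n+2$ states. However, the customers are again forced to keep requesting, which is the modelling error exposed in [12]. The cost comes from their freedom not to request.

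The first claim of Theorem 13 covers all algorithms, and the second covers weak stubborn sets. The next theorem shows that the two cannot be combined. Exponential gaps between kinds of stubborn sets are known in planning [10]. Here the gap appears inside the class of stopping models.

**Theorem 14.** *For the complete graph on $n$ vertices, there is a stopping model that has $O(n^3)$ r-states under suitable weak stubborn sets, and at least $2^n$ under all strong ones.*

*Proof.* Add to the phases a server position $p\in\{0,\ldots,n\}$, initially 0. To *advance* is to add 1 to $p$ modulo $n+1$. The transitions are as follows.

- $\mathsf{go}_i$ and $\mathsf{stop}_i$ are enabled whenever $i$ is idle.
- $\mathsf{wake}$ is enabled if $p=0$ and somebody is trying. It advances.
- If $p=i$, then $\mathsf{enter}_i$ is enabled when $i$ is trying, $\mathsf{leave}_i$ when $i$ is critical, and $\mathsf{skip}_i$ otherwise. Both $\mathsf{leave}_i$ and $\mathsf{skip}_i$ advance.

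Only customer $p$ can be critical, and the server treats idle and stopped customers alike. All pending requests can always be served, after which everybody can stop and the server can return to 0. So C1 to C5 hold, and Theorem 13 gives the lower bound.

Choose the weak sets as follows.

- If $p=i\ge1$, use $\{\mathsf{go}_i,\mathsf{enter}_i,\mathsf{leave}_i,\mathsf{skip}_i\}$.
- If $p=0$ and somebody is trying, use $\{\mathsf{wake}\}$.
- In the other non-terminal states, use all $\mathsf{go}$ transitions and the $\mathsf{stop}$ of the first live customer.

In each case, an outside sequence consists of $\mathsf{go}$ and $\mathsf{stop}$ transitions only. It enables no disabled member of the set, and it commutes with every member that is still enabled after it. So D1 holds. The member that stays enabled is, respectively, the enabled one of $\mathsf{enter}_i$, $\mathsf{leave}_i$ and $\mathsf{skip}_i$, the transition $\mathsf{wake}$, and the chosen $\mathsf{stop}$.

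In every r-state, the stopped customers form an initial segment of $1,\ldots,n$, and at most one customer other than $p$ is trying. The r-state is determined by that segment, that customer, $p$, and the phase of customer $p$ if $p\ge1$. There are $O(n^3)$ possibilities. ∎

This does not by itself give a verification method, because the theorem of [12] that **AG EF** termination can be checked from the reduced state space assumes strong sets. Our bounds also say nothing about symbolic representations, symmetry reduction, or methods such as sleep sets [7] that need not obey F in every visited state. They do show that a polynomial version of the approach of [12] needs some such ingredient beyond D0, D1 and D2, or a different class of models. Better algorithms for constructing strong stubborn sets cannot provide it.
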